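# The Price of Distrust in Sequential Stochastic Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

A leader repeatedly blocks arcs of a network with unknown random costs, and observes the path and arc costs of an informed evader. Borrero, Sauré and Trigo proved a logarithmic lower bound on the leader's regret when the evader always takes a shortest path. We replace their bound with an exact one, and determine how it changes when the leader cannot fully rely on that behavior. Given any nondecreasing function $\alpha$ with $\alpha(0)=0$, we require regret at most $T^{\alpha(\epsilon)+o(1)}$ against every forward-looking evader whose paths are within $\epsilon$ of shortest. The best coefficient of $\ln T$ is then the value of a semi-infinite linear program. In it, an alternative cost distribution must be refuted with $(1-\alpha(\xi))\ln T$ units of information, where $\xi$ is the suboptimality it attributes to the evader's responses. A single policy attains this value at every instance, allowing ties and arbitrarily correlated bounded costs. In the original model, the value can exceed the earlier bound by an unbounded factor. We also show that sublogarithmic regret in that model can force nearly linear regret against evaders that are arbitrarily close to myopic.

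*Key words:* Network interdiction, Multi-armed bandits, Asymptotic optimality, Strategic evasion

## 1. Introduction

**Motivation and Objective.** An interdictor who faces the same evader many times has two sources of information. The costs on the evader's path are noisy, and learning from them takes repeated exploration. The choice of path has no noise: if the evader is known to take shortest paths, one observation gives linear inequalities that the mean costs must satisfy.

Borrero, Sauré and Trigo (henceforth BST) collect these inequalities in a polyhedron $\mathcal U$. Their main theorem says that a consistent policy must sample certain sets of arcs at a logarithmic rate, in order to exclude the alternatives left in $\mathcal U$. It yields a lower bound on regret, but no policy is shown to attain that bound. Moreover, an evader who knows that the leader is learning can falsify $\mathcal U$ by taking a slightly longer path. Our objective is to find the exact limit on performance, both in the BST model and under any prescribed degree of protection against such an evader.

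**Model.** We keep the network, the interdiction budget, the i.i.d. costs and the semi-bandit feedback of BST. An evader has *slack* $\epsilon$ if each of its paths is within $\epsilon$ of the shortest one available. Subject to this, it may behave in any way. The leader does not know the slack. He fixes a *profile* $\alpha$ and asks for regret at most $T^{\alpha(\epsilon)+o(1)}$ against slack $\epsilon$, for all $\epsilon$ at once. The profile $\mathbf 1\{\epsilon>0\}$ gives the BST model, and the profile $0$ asks for consistency against every evader.

**Main contributions.** Our first contribution is a lower bound for every profile (Theorem 1 and Corollary 1). It contains the main theorem of BST, and improves their regret bound by an unbounded factor on a network with seven arcs (Example 1). For general profiles, membership in $\mathcal U$ becomes a soft constraint: alternatives outside $\mathcal U$ must also be refuted, with a discount set by the profile.

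Our second and principal contribution is a policy that attains the bound (Theorem 2). It does not use the horizon, and it needs neither continuity of the profile nor uniqueness of shortest paths or optimal interdictions. It covers independent parametric costs as well as the class of all joint distributions on a box. It also has the optimal worst-case coefficient against adaptive evaders of any slack at which the profile vanishes (Corollary 2).

Finally, we draw two consequences. Example 2 gives in closed form the trade-off between the coefficient of $\ln T$ and the regret exponent under small deviations by the evader. Proposition 1 bounds the optimal coefficient independently of the size of the network. All results are asymptotic, and the policy is not computationally practical.

**Organization of the manuscript.** We discuss related work in Section 2 and set up the model in Section 3. Section 4 contains the lower bound, Section 5 the matching policy, and Section 6 our conclusions. The proofs are in Appendix A.

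**Notation.** Throughout, $F$ and $G$ are distributions of the cost vector, with means $\mu$ and $\nu$. For a path $S$, we write $c_S=(c_a:a\in S)$, $F_S$ for the law of $c_S$, and $D_S(F,G):=\mathrm{KL}(F_S\|G_S)$. The Bernoulli divergence is $\mathrm{kl}(\cdot,\cdot)$. We write $P\phi$ for $\int\phi\,dP$, and $W$ for the Wasserstein-1 distance induced by the $\ell_1$ norm.

## 2. Literature Review

**Network Interdiction.** Sequential interdiction with learning was developed for deterministic costs by Borrero et al. (2016, 2019). Ketkov and Prokopyev (2020) study strategic evaders in that deterministic setting. BST introduced stochastic costs, with a lower bound related to that of Modaresi et al. (2020), and tested adapted bandit policies numerically. Zhao et al. (2023) study learning from an omniscient follower in cooperative Stackelberg games.

**Multi-armed bandit.** Our lower bound uses the change of measure of Lai and Robbins (1985). For the profile $\mathbf 1\{\epsilon>0\}$, its program has the form found by Graves and Lai (1997). Policies attaining such programs appear in Combes et al. (2017), Degenne et al. (2020), Dong and Ma (2022), and Van Parys and Golrezaei (2024). These results concern stationary environments, under conditions such as a unique optimal action or a regular likelihood model. Ramdas (2026) uses e-processes to characterize attainability for unstructured arms from a general class.

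It is known that tolerating regret $T^\gamma$ on all instances multiplies the lower bound by $1-\gamma$ (Salomon et al. 2013). Here the exponent depends jointly on the instance and on the conduct of an opponent, and we attain the resulting bound.

**Learning against an opponent.** The closest work on this side is Shimkin and Shwartz (1996). They obtain an asymptotic bound on worst-case loss, and strategies attaining it, for repeated matrix games with a finite set of possible parameters. The observation that an opponent can trade payoff against information goes back to them. Ito et al. (2026) prove logarithmic regret relative to the pure maximin value, without the sharp constant. In these models the opponent's available actions do not depend on the unknown parameter, so the question of how far to trust its choices does not arise. We know of no earlier exact answer to that question.

Our policy borrows three devices. Running exponential weights (Freund and Schapire 1997) over alternatives follows the game approach of Degenne et al. (2020). Minimizing a ratio of regret to information follows information-directed sampling (Kirschner et al. 2021). Our backup rule is the optimistic maximin rule of Ito et al. (2026).

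## 3. Model formulation

Fix a directed graph with arc set $A$, a source and a sink. Parallel arcs are allowed. Let $\mathcal B:=\{B\subseteq A:|B|\le K\}$. Let $\mathcal P(B)$ be the set of source-sink paths avoiding $B$, assumed nonempty for $B\in\mathcal B$, and put $\mathcal P:=\mathcal P(\emptyset)$.

In period $t$ the leader blocks $B^t\in\mathcal B$. The evader then picks $S^t\in\mathcal P(B^t)$ and pays $r(S^t,c^t)$, where $r(S,c):=\sum_{a\in S}c_a$. The vectors $c^t$ are i.i.d. with law $F$ on $\mathbb C:=\prod_a[l_a,u_a]$, where $0\le l_a\le u_a<\infty$. Define
$$V_B(\nu):=\min_{S\in\mathcal P(B)}r(S,\nu),\qquad V(\nu):=\max_{B\in\mathcal B}V_B(\nu),\qquad \Delta_S:=V(\mu)-r(S,\mu).$$
The gap $\Delta_S$ can be negative.

**The evader's response.** The *excess* of the response $S$ to $B$ is $\xi(B,S,\nu):=r(S,\nu)-V_B(\nu)$.

**Assumption 1 (A1).** *The evader's strategy $\rho$ may depend on $F$, the horizon, the leader's policy, the past, $B^t$ and private randomness. It does not depend on current or future costs.*

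The strategy has *slack $\epsilon$* under $F$ if $\xi(B^t,S^t,\mu)\le\epsilon$ in every period. An evader with slack zero is *myopic*. For large $\epsilon$ the condition is vacuous.

**The interdictor's decision.** The leader knows a class $\mathbb F$ that contains $F$. After period $t$ he observes $S^t$ and $c^t_{S^t}$. A policy $\pi$ selects $B^t$ from past observations, possibly at random. Its regret is
$$\mathcal R^{\pi,\rho}(T,F):=\mathbb E\sum_{t\le T}\Delta_{S^t},\tag{1}$$
and $\mathcal R^\pi_\epsilon(T,F)$ denotes the supremum of (1) over strategies with slack $\epsilon$.

A *profile* is a nondecreasing function $\alpha:[0,\infty)\to[0,1]$ with $\alpha(0)=0$. We call $\pi$ *$\alpha$-consistent* if
$$\mathcal R^\pi_\epsilon(T,F)=o(T^\gamma)\qquad\text{for all }F\in\mathbb F,\ \epsilon\ge0,\ \gamma>\alpha(\epsilon).\tag{2}$$
For the *trusting* profile $\alpha_{\rm tr}(\epsilon):=\mathbf 1\{\epsilon>0\}$, this is consistency against myopic evaders.

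The lower bound holds for every class $\mathbb F$. The upper bound uses the following assumption.

**Assumption 2 (A2).** *The class $\mathbb F$ is weakly closed, and its set $\Theta$ of mean vectors is a polytope. For all $F,G\in\mathbb F$ and $\tilde\nu\in\Theta$ there are laws $G^s\in\mathbb F$, $0<s<1$, such that:*

*(i) $G^s$ has mean $(1-s)\nu+s\tilde\nu$;*

*(ii) $G^s$ and $G$ have the same joint marginal on $\{a:\tilde\nu_a=\nu_a\}$;*

*(iii) $\limsup_{s\downarrow0}D_S(F,G^s)\le D_S(F,G)$ for every path $S$.*

**Remark 1.** The class of all laws on $\mathbb C$ satisfies **A2**. Obtain $\tilde G$ from $G$ by replacing $c_a$ with the constant $\tilde\nu_a$ whenever $\tilde\nu_a\ne\nu_a$, and take $G^s=(1-s)G+s\tilde G$. Then $D_S(F,G^s)\le D_S(F,G)-\ln(1-s)$. The same construction, applied arc by arc, covers all product laws on $\mathbb C$.

The assumption also holds for independent arcs parametrized by their means on compact intervals, if each arc's divergence is continuous in its second argument as a map into $[0,\infty]$. Pinsker's inequality gives closedness, and $G^s$ is obtained by moving the parameter. This includes the Bernoulli model in the experiments of BST. ■

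## 4. Exact Limit on Achievable Performance

**Feedback from responses.** A *response map* $\sigma$ assigns a path $\sigma(B)\in\mathcal P(B)$ to each $B\in\mathcal B$. We identify it with the strategy $S^t=\sigma(B^t)$. The slack needed to explain $\sigma$ under $\nu$ is
$$\xi(\sigma,\nu):=\max_{B\in\mathcal B}\xi(B,\sigma(B),\nu),$$
a maximum of finitely many linear functions of $\nu$. If $\sigma$ is the map of a myopic evader, then $\{\nu:\xi(\sigma,\nu)=0\}$ is the polyhedron $\mathcal U$.

Let $\Sigma_\alpha(\mu)$ be the set of maps with $\alpha(\xi(\sigma,\mu))=0$ and $\Delta_{\sigma(B)}\ge0$ for all $B$. It contains every myopic map.

### 4.1. A lower bound for every profile

For $\sigma\in\Sigma_\alpha(\mu)$, let $\Lambda(F,\sigma)$ be the set of $G\in\mathbb F$ such that

- $V(\nu)>V(\mu)$, and
- $D_{\sigma(B)}(F,G)$ is finite for all $B$, and is zero whenever $\Delta_{\sigma(B)}=0$.

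These alternatives offer the leader a higher value, and cannot be told from $F$ without regret. Let $\tau(B,T)$ be the number of periods $t\le T$ with $B^t=B$.

**THEOREM 1.** *Let $\pi$ be $\alpha$-consistent, $F\in\mathbb F$, $\sigma\in\Sigma_\alpha(\mu)$ and $G\in\Lambda(F,\sigma)$. If costs have law $F$ and the evader follows $\sigma$, then for every $\lambda<1-\alpha(\xi(\sigma,\nu))$,*
$$\lim_{T\to\infty}\mathbb P\Big\{\sum_{B\in\mathcal B}\tau(B,T)\,D_{\sigma(B)}(F,G)\le\lambda\ln T\Big\}=0.$$

**COROLLARY 1.** *For every $\alpha$-consistent $\pi$, $F\in\mathbb F$ and $\sigma\in\Sigma_\alpha(\mu)$, we have $\liminf_T\mathcal R^{\pi,\sigma}(T,F)/\ln T\ge\kappa_\alpha(F,\sigma)$, where*
$$\begin{aligned}\kappa_\alpha(F,\sigma):=\inf_{x\in\mathbb R_+^{\mathcal B}}\ &\sum_B x_B\,\Delta_{\sigma(B)}\\ \text{s.t. }&\sum_B x_B\,D_{\sigma(B)}(F,G)\ge1-\alpha(\xi(\sigma,\nu)),\quad G\in\Lambda(F,\sigma).\end{aligned}\tag{3}$$

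**Remark 2 (Relation to the BST bound).** BST prove their theorem for independent arcs and a unique optimal response. They take $\nu\in\mathcal U$ with $V(\nu)>V(\mu)$ that differs from $\mu$ only on a set $E$ disjoint from that response. If $L_a$ is the divergence on arc $a$, then $D_{\sigma(B)}=\sum_{a\in E\cap\sigma(B)}L_a$. Theorem 1 therefore forces at least $\kappa_E\ln T$ visits to $E$ for every $\kappa_E<1/\sum_{a\in E}L_a$, which is their Theorem 1.

Their program, LBP, minimizes the same objective as (3) subject to $\sum_{a\in E}\sum_{B:a\in\sigma(B)}x_B\ge\kappa_E$. Their argument supports $\kappa_E=1/(|E|\max_aL_a)$, although their last display has $|E|$ in the numerator. Every solution of (3) satisfies these constraints even with $\kappa_E=1/\max_aL_a$.

For $\nu\in\mathcal U$, our proof uses consistency only against $\sigma$ itself. So Corollary 1 for $\alpha_{\rm tr}$ applies to all the policies that BST consider. If shortest paths under $\mu$ are unique, applying **A2** with $\tilde\nu=\mu$ shows that alternatives with tied shortest paths are redundant for $\alpha_{\rm tr}$. The bound then does not depend on how the evader breaks ties. ■

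### 4.2. The size of the limit

The first example shows that LBP can be far below the true limit, under either reading of $\kappa_E$.

**Example 1.** Let $K=1$ and $0<\delta<1/8$. The network has three stages in series, each made of parallel arcs.

| Stage | Arcs and costs |
|---|---|
| 1 | $a_1$: in $\{0,2\delta\}$ with mean $\delta$; $\quad a_1'$: $1/2+\delta+\delta^2$ |
| 2 | $a_2$: $0$; $\quad a_2'$: in $\{0,1\}$ with mean $1/4$; $\quad a_2''$: $1/2$ |
| 3 | $a_3$: $0$; $\quad a_3'$: $1/2-\delta$ |

The two random costs are independent, and only their means are unknown. The evader is myopic. Blocking $a_1$ is optimal, and $V(\mu)=1/2+\delta+\delta^2$. Blocking $a_2$ has gap $1/4+\delta^2$, blocking $a_3$ has gap $\delta+\delta^2$, and all other actions have gap $1/2+\delta^2$.

Here $\mathcal U=\{\nu_{a_2'}\le1/2\}$. Within $\mathcal U$, another action can be optimal only if $\nu_{a_1}+\nu_{a_2'}\ge V(\mu)$, which requires $\nu_{a_1}>\delta$ and $\nu_{a_2'}>3/8$. Hence every set $E$ in LBP contains $a_1$, and $\kappa_E\le7/\mathrm{kl}(1/4,3/8)$. Blocking $a_3$ sends the evader through $a_1$, so LBP has value $O(\delta)$.

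Now consider the constraint of (3) for $\nu_{a_1}=\delta+2\delta^2$ and $\nu_{a_2'}=1/2$. Blocking $a_2$ gives divergence $\mathrm{kl}(1/4,1/2)+O(\delta^2)$. Every other suboptimal action gives $O(\delta^2)$ and has gap at least $\delta$. Therefore
$$\liminf_{\delta\downarrow0}\kappa_{\alpha_{\rm tr}}(F,\sigma)\ge\frac1{4\,\mathrm{kl}(1/4,1/2)}>1.9.\qquad■$$

The second example shows the effect of the profile.

**Example 2.** Let $K=1$ and $0<p<q<1/2$. Two arcs with known costs $1/2$ and $1$ join the source to the sink. An arc $a_0$ of cost zero leads to a middle node, from which four independent Bernoulli arcs lead to the sink. Their unknown means are $p,p,q,q$. Then $V(\mu)=1/2$, and $V(\nu)>1/2$ exactly when all four means exceed $1/2$.

For $m\in\{p,q\}$, let $\sigma_m$ use the arc of cost $1/2$ when $a_0$ is blocked, and a Bernoulli arc of mean $m$ otherwise. The map $\sigma_p$ is myopic, and $\sigma_q\in\Sigma_\alpha(\mu)$ if $\alpha(q-p)=0$.

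Every alternative has $\xi(\sigma_m,\nu)>0$, and has divergence at least $\mathrm{kl}(m,1/2)$ for each $B\ne\{a_0\}$. The alternative with all four means equal to $1/2+s$ has $\xi(\sigma_m,\nu)=s$. Letting $s\downarrow0$ gives
$$\kappa_\alpha(F,\sigma_m)=(1-\alpha(0+))\,\chi(m),\qquad\chi(m):=\frac{1/2-m}{\mathrm{kl}(m,1/2)}.$$

By Theorem 2 below, a trusting leader attains regret $o(\ln T)$. Suppose instead that a consistent leader also guarantees regret $O(T^\gamma)$ on all instances against some positive slack, however small. He then pays at least $(1-\gamma-o(1))\chi(p)\ln T$ against the myopic evader. Sublogarithmic regret thus rules out every such guarantee with $\gamma<1$.

If $\alpha\equiv0$, the evader can also raise the coefficient from $\chi(p)$ to $\chi(q)$ by taking longer paths. This gain is unbounded as $q\uparrow1/2$. ■

BST note that the coefficients guaranteed by standard policies grow with $|\mathcal B|$ or $|A|$. The exact coefficient has a bound involving neither.

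**Proposition 1.** *Let $\sigma\in\Sigma_\alpha(\mu)$. Suppose that each path $\sigma(B)$ has at most $L$ arcs, has cost in an interval of length $C$, and has gap either zero or at least $\delta>0$. Then $\kappa_\alpha(F,\sigma)\le\binom{K+L}{K}C^2/(2\delta)$.*

## 5. An Asymptotically Optimal Policy

A *menu* for $F$ is a set $\mathcal M$ of pairs $(B,S)$ with $S\in\mathcal P(B)$ and $\alpha(\xi(B,S,\mu))=0$, containing at least one pair for each $B$. We write $\rho\subseteq\mathcal M$ if the strategy $\rho$ always produces pairs in $\mathcal M$. Put
$$\kappa_\alpha(F,\mathcal M):=\max\{\kappa_\alpha(F,\sigma):\sigma\in\Sigma_\alpha(\mu),\ \sigma\subseteq\mathcal M\},\qquad\max\emptyset:=0.$$

**THEOREM 2.** *Assume **A1** and **A2**, and let $\alpha$ be any profile. There is an $\alpha$-consistent policy $\pi^*$, depending only on the network, $K$, $\mathbb F$ and $\alpha$, such that for every $F\in\mathbb F$ and every menu $\mathcal M$ for $F$,*
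$$\limsup_{T\to\infty}\ \sup_{\rho\subseteq\mathcal M}\frac{\mathcal R^{\pi^*,\rho}(T,F)}{\ln T}\le\kappa_\alpha(F,\mathcal M).\tag{4}$$

Take $\mathcal M$ to be the pairs of one map, or all pairs with excess at most $\epsilon$. Together with Corollary 1, this gives the following.

**COROLLARY 2.** *For every $F\in\mathbb F$, $\sigma\in\Sigma_\alpha(\mu)$ and $\epsilon$ with $\alpha(\epsilon)=0$,*
$$\lim_{T\to\infty}\frac{\mathcal R^{\pi^*,\sigma}(T,F)}{\ln T}=\kappa_\alpha(F,\sigma),\qquad\lim_{T\to\infty}\frac{\mathcal R^{\pi^*}_\epsilon(T,F)}{\ln T}=\max_{\sigma'\in\Sigma_\alpha(\mu):\ \xi(\sigma',\mu)\le\epsilon}\kappa_\alpha(F,\sigma').$$
*No $\alpha$-consistent policy has a smaller lower limit in either case.*

The policy cannot simply estimate $F$ and solve (3). The evader decides which paths are observed and may change its responses, and the program is discontinuous in $F$. Instead, the policy estimates the value $V(\mu)$ and then tries to refute a finite list of hypotheses that promise more.

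### 5.1. Estimates and hypotheses

Rescale the costs and the argument of $\alpha$ so that $\sum_au_a\le1$. For $j\ge3$ and two laws $P,P'$ of $c_S$, let
$$D^j(P,P'):=\max_\phi\,\{P\phi-\ln P'e^\phi\},\tag{5}$$
where $\phi$ ranges over the $(\ln j)$-Lipschitz functions with values in $[0,\ln j]$. This set is compact in the uniform norm, and we fix a measurable choice of maximizer.

**Lemma 1.** *(i) $D^j(P,P')$ increases to $\mathrm{KL}(P\|P')$ as $j\to\infty$. It is $(\ln j)$-Lipschitz in $P$ with respect to $W$, and weakly lower semicontinuous in $P'$.*

*(ii) $W(P,P')^2/2\le D^j(P,P')\le\ln j$.*

*(iii) There are finite sets $\mathcal N_j\subseteq\mathbb F$, with $\ln|\mathcal N_j|$ bounded by a polynomial in $j$, such that each $F\in\mathbb F$ has a representative $G\in\mathcal N_j$ satisfying $W(F,G)\le j^{-10}$ and*
$$\lceil j\,\alpha(\xi(B,S,\nu))\rceil=\lceil j\,\alpha(\xi(B,S,\mu))\rceil\qquad\text{for all }B\in\mathcal B,\ S\in\mathcal P(B).$$

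**Epochs.** Set
$$\ell_i:=i!,\qquad t_i:=\lceil e^{\ell_i}\rceil,\qquad b_i:=i^5\ell_i,\qquad\beta_i(t):=\ln t-\ell_i+3\ell_{i-1}.$$
Epoch $i$ consists of the periods $t_i\le t<t_{i+1}$. Choose $i_0\ge4$ so that $2|\mathcal B||\mathcal P|2^i<ib_i<t_{i+1}-t_i$ for all $i\ge i_0$. Before epoch $i_0$ the policy acts arbitrarily.

**Estimates.** Let $\hat F_S$ be the empirical law of all past observations from traversals of $S$, and let $\hat r(S)$ be their average cost. In period $t$ of epoch $i$, the set $\mathcal H^t(B)$ of *known responses* to $B$ consists of the paths $S$ such that $(B,S)$ has occurred at least $2^i$ times before $t$. The period is *regular* if $S^t\in\mathcal H^t(B^t)$. A *greedy* action is one that attains
$$\hat V^t:=\max_B\min_{S\in\mathcal H^t(B)}\hat r(S),\qquad\min\emptyset:=\infty.\tag{6}$$

Epoch $i$ opens with $ib_i$ greedy periods, and $v_i$ denotes the value of (6) just after them. There are at most $|\mathcal B||\mathcal P|2^i$ irregular periods up to the end of epoch $i$, so one of these greedy periods is regular. From then on, every action has a known response for the rest of the epoch.

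**Hypotheses.** *Generation $j$* consists of the pairs $h=(j,G)$ with $G\in\mathcal N_j$ and $V(\nu)\ge v_j+1/j$. The *demand* of $h$ in period $t$ is
$$g_h:=1-\frac1j\max_{s<t}\,\lceil j\,\alpha(\xi(B^s,S^s,\nu))\rceil.\tag{7}$$
It never increases with $t$. In epoch $i$, a hypothesis is *live* if it belongs to generation $i-1$ or $i$ and $g_h>0$. In that case $g_h\ge1/i$. Each hypothesis has a *progress* $Z_h$ and an *evidence* $Y_h$, both initially zero. Generation $i_0-1$ is empty, and $v_{i_0-1}:=0$.

### 5.2. The policy

**Verification.** For a live $h=(j,G)$ and a known response $S$, let $d_h(S):=D^j(\hat F_S,G_S)$, with maximizer $\phi_{h,S}$. Let $p$ be the probability vector on live hypotheses with $p_h\propto\exp(-Z_h/i^2)$, and put $w(S):=\sum_hp_h\,d_h(S)/g_h$. A verification period plays
$$B^t\in\arg\min_B\ \max_{S\in\mathcal H^t(B)}\frac{(\hat V^t+i^{-3}-\hat r(S))^+}{w(S)},\tag{8}$$
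where $0/0=0$ and $z/0=\infty$ for $z>0$. If the period is regular and $S^t=S$, each live $h=(j,G)$ is updated by
$$Z_h\leftarrow Z_h+\frac{d_h(S)}{g_h},\qquad Y_h\leftarrow Y_h+\phi_{h,S}(c^t_S)-\ln G_Se^{\phi_{h,S}}-j^{-8}.\tag{9}$$
The live set, $g_h$, $d_h$ and $\phi_{h,S}$ are those computed at the start of the period.

**Exploitation.** The policy may return to greedy play when
$$\hat V^t\ge v_{i-1}-\frac1i\quad\text{and}\quad Y_h\ge g_h\ln(t\ln^2t)\ \text{ for all live $h$ of generation }i-1.\tag{10}$$
Thus a generation collects evidence for one epoch before it enters the test. This lets the policy refine its hypotheses without repeating past exploration.

**Backup.** Let $n_S$ be the number of earlier backup periods of the current epoch in which $S$ was traversed. Let $U(S)$ be the average cost in those periods plus $\sqrt{\ell_{i+1}/n_S}$, with $U(S)=\infty$ if $n_S=0$. A backup period plays a maximizer of $\min_{S\in\mathcal P(B)}U(S)$.

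**Algorithm 1** Epoch $i$ of the policy $\pi^*$

```
Play a greedy action for i·b_i periods.                      [calibration]
Record v_i and create generation i.
Set Z_h = 0 for all h in generations i-1 and i (Y_h is not reset).
for each remaining period t of the epoch do
    if some live h has Z_h < β_i(t), and the epoch has had
       fewer than b_i verification periods, then
        Play (8). If the period is regular, apply (9).       [verification]
    else if (10) holds then
        Play a greedy action.                                [exploitation]
    else
        Play the backup action.                              [backup]
end for
```

The evader can spoil the calibration, or exhaust the verification budget. When the estimates are accurate, however, it can do so only by taking many paths that cost more than $V(\mu)$. The proof shows that the leader's gain in those periods exceeds the resulting damage.

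## 6. Conclusions

We have determined the optimal coefficient of $\ln T$ in sequential stochastic shortest path interdiction, for every profile of protection against a non-myopic evader. For the trusting profile, this closes the gap left by the lower bound of BST. For other profiles, it gives the exact amount of exploration that the evader's responses can replace.

Several questions remain. Our policy enumerates exponentially many hypotheses and has very large lower-order terms, so an efficient version with finite-time guarantees is open. The upper bound requires bounded costs. Finally, when the coefficient is zero we prove regret $o(\ln T)$, and do not decide when bounded regret is possible.

## References

Bollobás, B. (1965), 'On generalized graphs', *Acta Mathematica Academiae Scientiarum Hungaricae* **16**, 447–452.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

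Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

Borrero, J. S., Sauré, D. and Trigo, N., 'Optimal sequential stochastic shortest path interdiction', manuscript.

Combes, R., Magureanu, S. and Proutiere, A. (2017), 'Minimal exploration in structured stochastic bandits', *Advances in Neural Information Processing Systems* **30**.

Degenne, R., Shao, H. and Koolen, W. M. (2020), 'Structure adaptive algorithms for stochastic bandits', *International Conference on Machine Learning*.

Dong, K. and Ma, T. (2022), 'Asymptotic instance-optimal algorithms for interactive decision making', arXiv:2206.02326.

Dupuis, P. and Ellis, R. S. (1997), *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley.

Freund, Y. and Schapire, R. E. (1997), 'A decision-theoretic generalization of on-line learning and an application to boosting', *Journal of Computer and System Sciences* **55**(1), 119–139.

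Graves, T. L. and Lai, T. L. (1997), 'Asymptotically efficient adaptive choice of control laws in controlled Markov chains', *SIAM Journal on Control and Optimization* **35**(3), 715–743.

Hoffman, A. J. (1952), 'On approximate solutions of systems of linear inequalities', *Journal of Research of the National Bureau of Standards* **49**(4), 263–265.

Ito, S., Luo, H., Maiti, A., Tsuchiya, T. and Wu, Y. (2026), 'Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret', arXiv:2602.06348.

Ketkov, S. S. and Prokopyev, O. A. (2020), 'On greedy and strategic evaders in sequential interdiction settings with incomplete information', *Omega* **92**, 102161.

Kirschner, J., Lattimore, T., Vernade, C. and Szepesvári, C. (2021), 'Asymptotically optimal information-directed sampling', *Conference on Learning Theory*.

Lai, T. L. and Robbins, H. (1985), 'Asymptotically efficient adaptive allocation rules', *Advances in Applied Mathematics* **6**(1), 4–22.

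Modaresi, S., Sauré, D. and Vielma, J. P. (2020), 'Learning in combinatorial optimization: What and how to explore', *Operations Research* **68**(5), 1585–1604.

Ramdas, A. (2026), 'Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values', arXiv:2612.15875.

Salomon, A., Audibert, J.-Y. and El Alaoui, I. (2013), 'Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem', *Journal of Machine Learning Research* **14**, 187–207.

Shimkin, N. and Shwartz, A. (1996), 'Asymptotically efficient adaptive strategies in repeated games, Part II: Asymptotic optimality', *Mathematics of Operations Research* **21**(2), 487–512.

Van Parys, B. and Golrezaei, N. (2024), 'Optimal learning for structured bandits', *Management Science* **70**(6).

Zhao, G., Zhu, B., Jiao, J. and Jordan, M. I. (2023), 'Online learning in Stackelberg games with an omniscient follower', arXiv:2301.11518.

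## Appendix A: Proofs of main results

Except in the proof of Proposition 1, we assume $\sum_au_a\le1$. Path costs then lie in $[0,1]$, and $\mathbb C$ has diameter at most one. Let $\Delta$ be the smallest nonzero value of $|\Delta_S|$ over $S\in\mathcal P$, or $1$ if there is none. Given $\sigma\in\Sigma_\alpha(\mu)$, let $\mathcal B_0:=\{B:\Delta_{\sigma(B)}=0\}$ and $\mathcal B_+:=\mathcal B\setminus\mathcal B_0$.

By **A1**, the path $S^t$ is chosen before $c^t$ is drawn. Hence the successive observations of a path $S$, over periods selected before their costs are drawn, are i.i.d. with law $F_S$. We extend finite sequences of observations by independent draws.

**Proof of Theorem 1.** We may assume $\lambda\ge0$. Let $\epsilon:=\xi(\sigma,\nu)$. Choose $\gamma>\alpha(\epsilon)$, $\eta>0$ and $\lambda'$ with $(1+\eta)\lambda<\lambda'<1-\gamma$. Let $N(t):=\sum_{B\in\mathcal B_+}\tau(B,t)$ and $H:=\{N(T)\le T^\gamma\}$. Write $\mathbb P_F$ and $\mathbb P_G$ for the laws of the leader's history when the evader follows $\sigma$.

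Under $F$, the regret against $\sigma$ is at least $\Delta\,\mathbb E_FN(T)$. Since $\alpha(\xi(\sigma,\mu))=0$, condition (2) and Markov's inequality give $\mathbb P_F(H)\to1$.

Under $G$, consider the evader that follows $\sigma$ in period $t$ if $N(t)\le T^\gamma$, and otherwise takes a shortest path for $\nu$. If $\epsilon=0$, we take this evader to be $\sigma$ itself. It has slack $\epsilon$, and it gives $H$ the probability $\mathbb P_G(H)$.

Before the switch, an action in $\mathcal B_0$ has regret $V(\nu)-V(\mu)>0$, because $G$ and $F$ agree on its response. At most $T^\gamma$ other periods precede the switch, each with regret at least $-1$. After the switch, regret is nonnegative. Thus
$$\mathcal R^\pi_\epsilon(T,G)\ge(V(\nu)-V(\mu))(T-T^\gamma)\,\mathbb P_G(H)-T^\gamma,$$
and (2) yields $\mathbb P_G(H)=O(T^{\gamma-1})$.

Let $\mathcal L:=\sum_{t\le T}\ln\frac{dF_{S^t}}{dG_{S^t}}(c^t_{S^t})$, so that $d\mathbb P_F/d\mathbb P_G=e^{\mathcal L}$. Then
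$$\mathbb P_F(H,\ \mathcal L\le\lambda'\ln T)\le T^{\lambda'}\,\mathbb P_G(H)\to0.$$
Hence $\mathbb P_F(\mathcal L>\lambda'\ln T)\to1$.

Under $F$, the terms of $\mathcal L$ that come from action $B$ are i.i.d. with finite mean $D_{\sigma(B)}(F,G)$, and they vanish if this mean is zero. Let $M_B$ be the supremum over $n\ge0$ of the sum of the first $n$ such terms minus $(1+\eta)nD_{\sigma(B)}(F,G)$. It is finite almost surely by the strong law, and its distribution does not depend on $T$. We have
$$\mathcal L\le(1+\eta)\sum_B\tau(B,T)D_{\sigma(B)}(F,G)+\sum_BM_B.$$
Since $(1+\eta)\lambda<\lambda'$, the result follows. ■

**Proof of Corollary 1.** Suppose the lower limit is finite, and take horizons along which it is attained. Along a subsequence, $\mathbb E\,\tau(B,T)/\ln T$ converges to a finite $x_B$ for each $B\in\mathcal B_+$. Put $x_B=0$ on $\mathcal B_0$, where all divergences in (3) vanish. By Theorem 1, $x$ is feasible. Its objective value is the lower limit. ■

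**Proof of Proposition 1.** Choose a minimal family $S_1,\dots,S_m$ of paths used by $\sigma$ such that each $B\in\mathcal B$ is disjoint from one of them. By minimality, there are $B_1,\dots,B_m\in\mathcal B$ with $S_k\cap B_{k'}=\emptyset$ if and only if $k=k'$. The theorem of Bollobás (1965) states that such a system, with $|S_k|\le L$ and $|B_k|\le K$, has $m\le\binom{K+L}K$.

For each $k$ with $\Delta_{S_k}>0$, put weight $C^2/(2\Delta_{S_k}^2)$ on one action whose response is $S_k$. Let $G\in\Lambda(F,\sigma)$. An optimal action for $\nu$ is disjoint from some $S_k$, so $r(S_k,\nu)\ge V(\nu)>V(\mu)$. This forces $\Delta_{S_k}>0$, and Pinsker's inequality gives $D_{S_k}(F,G)\ge2\Delta_{S_k}^2/C^2$. The weights are therefore feasible in (3), and their cost is at most $mC^2/(2\delta)$. ■

**Proof of Lemma 1.** (i) The Donsker–Varadhan formula states that $\mathrm{KL}(P\|P')$ is the supremum of $P\phi-\ln P'e^\phi$ over bounded continuous $\phi$ (Dupuis and Ellis 1997, Lemma 1.4.3). Lipschitz functions are uniformly dense. After adding a constant, each of them is admissible in (5) for large $j$. This gives the limit. The other two properties hold for each fixed $\phi$ and pass to the maximum.

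(ii) The upper bound is immediate. Let $\omega:=W(P,P')\le1$. By Kantorovich–Rubinstein duality, some 1-Lipschitz $f$ with values in $[0,1]$ has $Pf-P'f=\omega$. For $\phi=\omega f$, Hoeffding's lemma gives $P\phi-\ln P'e^\phi\ge\omega^2-\omega^2/8$.

(iii) Let $\zeta=j^{-10}$. Partition $\mathbb C$ into at most $J:=\lceil2/\zeta\rceil^{|A|}$ cells of diameter at most $\zeta/2$. For any two laws,
$$W\le\zeta/2+(\text{total variation distance between their cell probabilities}).\tag{11}$$
Classify the laws in $\mathbb F$ by their cell probabilities, rounded down to multiples of $\zeta/J$, and by the integers $\lceil j\alpha(\xi(B,S,\cdot))\rceil$. There are at most $(J/\zeta+1)^J(j+1)^{|\mathcal B||\mathcal P|}$ classes. Pick one law from each nonempty class. ■

We prove Theorem 2 through four further lemmas. The *loss* of period $t$ is $\Delta_{S^t}^+$, and the period is *generous* if $\Delta_{S^t}<0$. Constants, $o(\cdot)$ terms and the meaning of "large $i$" may depend on the instance. They never depend on the evader's strategy.

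**Lemma 2.** *Suppose that $\alpha(\xi(B^t,S^t,\mu))\le\gamma$ in every period, where $\gamma\in[0,1]$.*

*(i) The expected loss in regular exploitation periods up to $T$ is at most $T^{\gamma+o(1)}$. It is $O(1)$ if $\gamma=0$.*

*(ii) The expected loss in backup periods of epoch $i$ up to $T$ is at most $O(\ell_{i+1})$ times the probability that such a period exists.*

**Proof.** (i) Let $t$ be in epoch $i$, and put $j=i-1$. Let $G\in\mathcal N_j$ be the representative of $F$, and let $h=(j,G)$. Set $Y_h\equiv0$ if $h$ is never created. For $\phi$ admissible in (5), the function $e^\phi$ is at least one and is $(j\ln j)$-Lipschitz. So
$$F_Se^\phi\le G_Se^\phi+j^{-9}\ln j\le e^{j^{-8}}G_Se^\phi.$$
By (9), $e^{Y_h}$ is a supermartingale starting from one.

First suppose that $h$ belongs to generation $j$. By Lemma 1(iii), $g_h\ge g:=1-\lceil j\gamma\rceil/j$. By Markov's inequality, the probability that $h$ belongs to generation $j$ and (10) holds at $t$ is at most $(t\ln^2t)^{-g}$. This is trivially true if $g=0$. If $\gamma=0$, then $g=1$ and these bounds are summable. In general $g\ge1-\gamma-1/j$, and their sum up to $T$ is at most $T^{\gamma+o(1)}$.

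Now suppose that $h$ does not belong to generation $j$. Since $|V(\nu)-V(\mu)|\le j^{-10}$, we have $v_j>V(\mu)-2/j$. In a regular exploitation period, (10) gives $\hat r(S^t)\ge\hat V^t>V(\mu)-3/j$. For large $i$, a positive loss then requires $\hat r(S^t)>r(S^t,\mu)+\Delta/2$. Each combination of a path and a sample size accounts for at most one such period. By Hoeffding's inequality, their expected number over all large epochs is at most $|\mathcal P|\sum_ne^{-n\Delta^2/2}<\infty$.

(ii) Condition on the history before the first backup period of the epoch, and write $\ell=\ell_{i+1}$. The epoch has at most $e^\ell$ periods. By Hoeffding's inequality, outside an event of probability at most $2|\mathcal P|e^{-\ell}$, every backup average of $n$ observations is within $\sqrt{\ell/n}$ of its mean. The exceptional event contributes at most $2|\mathcal P|$ to the expected loss. Outside it, a backup period with response $S$ satisfies
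$$V(\mu)\le U(S)\le r(S,\mu)+2\sqrt{\ell/n_S}.$$
So each path with a positive gap is used in at most $1+4\ell/\Delta^2$ backup periods. ■

The next lemma shows that the approximations made by the policy cost nothing to first order, even where (3) is discontinuous.

**Lemma 3.** *Let $\sigma\in\Sigma_\alpha(\mu)$ and $\kappa'>\kappa_\alpha(F,\sigma)$. For every large $i$ there is $x\in(0,\infty)^{\mathcal B}$ such that $\sum_Bx_B(\Delta_{\sigma(B)}+2i^{-3})\le\kappa'$ and*
$$\sum_Bx_B\big(D^{i-1}(F_{\sigma(B)},G_{\sigma(B)})-i^{-9}\big)\ge1-\alpha(\xi(\sigma,\nu))\tag{12}$$
*for all $G\in\mathbb F$ with $V(\nu)\ge V(\mu)+1/(2i)$.*

**Proof.** *Choice of $x$.* Take a feasible point of (3) with cost below $\kappa'$. Add $\eta>0$ to its coordinates in $\mathcal B_+$, keeping the cost below $\kappa'$, and call the result $y$. If $G\in\Lambda(F,\sigma)$ and $B$ is optimal for $\nu$, then $r(\sigma(B),\nu)>V(\mu)$. Hence $B\in\mathcal B_+$, and $D_{\sigma(B)}(F,G)\ge2\Delta^2$ by Pinsker's inequality. Consequently
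$$\sum_{B\in\mathcal B_+}y_BD_{\sigma(B)}(F,G)\ge1-\alpha(\xi(\sigma,\nu))+2\eta\Delta^2,\qquad G\in\Lambda(F,\sigma).\tag{13}$$
Let $x_B=y_B$ on $\mathcal B_+$ and $x_B=i^{5/2}$ on $\mathcal B_0$. The bound on the cost holds for large $i$.

*A limiting alternative.* Suppose that (12) fails for infinitely many $i$, at laws $G^{(i)}$ with means $\nu^i$. Put $\xi_i:=\max\{\xi(\sigma,\nu^i),\xi(\sigma,\mu)\}$. Since $\alpha(\xi(\sigma,\mu))=0$, we have $\alpha(\xi_i)=\alpha(\xi(\sigma,\nu^i))$. Thus
$$\sum_Bx_BD^{i-1}(F_{\sigma(B)},G^{(i)}_{\sigma(B)})\le1-\alpha(\xi_i)+o(1).\tag{14}$$
By Lemma 1(ii), $W(F_{\sigma(B)},G^{(i)}_{\sigma(B)})=O(i^{-5/4})$ for $B\in\mathcal B_0$. Hence $|\nu^i_a-\mu_a|=O(i^{-5/4})$ on $A_0:=\bigcup_{B\in\mathcal B_0}\sigma(B)$.

The class $\mathbb F$ is weakly compact. Pass to a subsequence along which

- $G^{(i)}$ converges to some $G\in\mathbb F$, with mean $\nu$;
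- one action $\bar B$ is optimal for every $\nu^i$;
- $\xi_i$ converges to some $\bar\xi$, and the sign of $\xi_i-\bar\xi$ (positive, negative or zero) is constant.

Then $\alpha(\xi_i)$ converges to a number $\bar\alpha$. According to that sign, $\bar\alpha$ is $\alpha(\bar\xi+)$, $\alpha(\bar\xi-)$ or $\alpha(\bar\xi)$. The limit satisfies $\xi(\sigma,\nu)\le\bar\xi$, $V_{\bar B}(\nu)\ge V(\mu)$, and $G_{\sigma(B)}=F_{\sigma(B)}$ for $B\in\mathcal B_0$.

In (14), drop the terms of $\mathcal B_0$ and replace $D^{i-1}$ by $D^j$ for a fixed $j$. Let $i\to\infty$, and then $j\to\infty$. Lemma 1(i) gives
$$\sum_{B\in\mathcal B_+}y_BD_{\sigma(B)}(F,G)\le1-\bar\alpha.\tag{15}$$
In particular, these divergences are finite.

*Making the alternative strict.* Consider the polyhedron
$$\mathcal U_i:=\{z\in\Theta:\ \xi(\sigma,z)\le\xi_i,\ \ z_a=\mu_a\text{ for }a\in A_0\}.$$
It contains $\mu$, and its constraint matrix does not depend on $i$. The theorem of Hoffman (1952) states that the distance from a point to a nonempty polyhedron is at most the point's largest constraint violation times a constant depending only on the matrix. So $\nu^i$ is within $O(i^{-5/4})$ of $\mathcal U_i$.

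The function $V_{\bar B}$ is 1-Lipschitz, and $V_{\bar B}(\nu^i)\ge V(\mu)+1/(2i)$. We can therefore fix one large $i$ in the subsequence and a point $\tilde\nu\in\mathcal U_i$ with $V_{\bar B}(\tilde\nu)>V(\mu)$.

Apply **A2** to $F$, $G$ and $\tilde\nu$, obtaining laws $G^s$ with means $\nu^s$. Concavity of $V_{\bar B}$ gives $V(\nu^s)>V(\mu)$. Since $\tilde\nu=\mu=\nu$ on $A_0$, the law $G^s$ agrees with $F$ on each path $\sigma(B)$ with $B\in\mathcal B_0$. Its other divergences are finite for small $s$. Hence $G^s\in\Lambda(F,\sigma)$ for small $s$.

By convexity, $\xi(\sigma,\nu^s)\le\bar\xi+s(\xi_i-\bar\xi)$. By the description of $\bar\alpha$ above, $\limsup_{s\downarrow0}\alpha(\xi(\sigma,\nu^s))\le\bar\alpha$. Apply (13) to $G^s$ and let $s\downarrow0$. By **A2**(iii), the left side of (15) is at least $1-\bar\alpha+2\eta\Delta^2$, a contradiction. ■

For the next two lemmas, fix a menu $\mathcal M$ for $F$, a strategy $\rho\subseteq\mathcal M$ and a number $\kappa'>\kappa_\alpha(F,\mathcal M)$. The last quantity is finite by Proposition 1. We use two events.

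- $\mathcal A_i$ is the event that, for all $S$ and all $n\ge2^{i-1}$, the empirical law of the first $n$ observations of $S$ is within $i^{-10}$ of $F_S$ in $W$.
- $\mathcal C_i$ is the event that, for every $h$ of generation $i-1$, all partial sums of $\phi_{h,S^t}(c^t_{S^t})-F_{S^t}\phi_{h,S^t}$ over the updates of $h$ are at least $-\ell_{i-1}/i^2$.

Apply (11) with $\zeta=i^{-10}$, and Hoeffding's inequality to each union of cells. This gives
$$\mathbb P(\mathcal A_i^c)\le|\mathcal P|\,2^J\sum_{n\ge2^{i-1}}e^{-n\zeta^2/2},$$
where $J$ is polynomial in $i$. The sums in $\mathcal C_i$ are martingales with at most $2b_i=2i^6\ell_{i-1}$ increments, each of conditional range at most $\ln i$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal C_i^c)\le|\mathcal N_{i-1}|\exp\big(-\ell_{i-1}/(i^{10}\ln^2i)\big).$$
Therefore $\Omega_i:=\mathcal A_{i-1}\cap\mathcal A_i\cap\mathcal C_i$ satisfies
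$$\mathbb P(\Omega_i^c)\le e^{-i^2}\qquad\text{for large }i.\tag{16}$$

Let $V^t$ be defined as in (6), with $r(S,\mu)$ in place of $\hat r(S)$. It is nonincreasing within an epoch and is at least $V(\mu)$. It is either infinite or the mean cost of a path. Call an epoch *calibrated* if $V^t=V(\mu)$ just after its calibration periods. The equality then holds for the rest of the epoch. On $\mathcal A_i$, throughout epochs $i-1$ and $i$, the values $\hat V^t$ and $V^t$ are both infinite or differ by at most $i^{-10}$.

**Lemma 4.** *For large $i$, the following hold on $\mathcal A_i$.*

*(i) Regular calibration periods of epoch $i$ have no loss. If the epoch is not calibrated, at least $ib_i/2$ of them are generous.*

*(ii) If epoch $i$ is calibrated, then for every $t$ in it,*
$$\sum_s\big(\Delta_{S^s}+i^{-3}/2\big)^+\le(\kappa'+o(1))\,\beta_i(t),$$
*where $s$ ranges over the regular verification periods of the epoch up to $t$, and $o(1)$ refers to $i\to\infty$.*

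**Proof.** (i) A regular greedy period has $\hat r(S^t)\ge\hat V^t$, so $r(S^t,\mu)\ge V^t-2i^{-10}$. Once $2i^{-10}<\Delta$, this implies $\Delta_{S^t}\le0$. If the epoch is not calibrated, then $V^t\ge V(\mu)+\Delta$ throughout the calibration, and every regular calibration period is generous. At least half of the calibration periods are regular.

(ii) We first show that the optimal ratio in (8) is at most $\kappa'$. Suppose not. Then each $B$ has a known response $\sigma(B)$ with ratio above $\kappa'$, and hence
$$\Delta_{\sigma(B)}+2i^{-3}>\kappa'\,w(\sigma(B))\ge0.\tag{17}$$
For large $i$ this forces $\Delta_{\sigma(B)}\ge0$. Every pair $(B,\sigma(B))$ has been observed, so $\sigma\subseteq\mathcal M$. Thus $\sigma\in\Sigma_\alpha(\mu)$ and $\kappa_\alpha(F,\sigma)<\kappa'$. There are finitely many maps, so Lemma 3 applies for $i$ beyond a common threshold. Let $x$ be the vector it provides.

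Let $h=(j,G)$ be live. Then $V(\nu)\ge v_j+1/j\ge V(\mu)+1/(2i)$. Since all pairs of $\sigma$ have been observed, (7) gives $g_h\le1-\alpha(\xi(\sigma,\nu))$. By Lemma 1(i), $d_h(S)\ge D^{i-1}(F_S,G_S)-i^{-9}$ for every known response $S$. So (12) yields $\sum_Bx_Bd_h(\sigma(B))\ge g_h$.

Dividing by $g_h$ and averaging with weights $p_h$, we get $\sum_Bx_Bw(\sigma(B))\ge1$. Multiplying (17) by $x_B$ and summing now gives $\kappa'>\kappa'$, a contradiction.

It follows that every regular verification period $s$ satisfies
$$\big(\Delta_{S^s}+i^{-3}/2\big)^+\le\kappa'\,w^s(S^s),\tag{18}$$
where $w^s$ is the function $w$ in that period.

It remains to bound $\sum_sw^s(S^s)$. Let $\Psi:=\sum_{h\text{ live}}\exp(-Z_h/i^2)$. Just after calibration, $\Psi\le|\mathcal N_{i-1}|+|\mathcal N_i|$, and removing hypotheses only decreases it. Each increment of $Z_h/i^2$ lies in $[0,\delta]$, where $\delta:=(\ln i)/i$. On this interval $e^{-z}\le1-(1-\delta)z$. So a regular verification period multiplies $\Psi$ by at most $\exp(-(1-\delta)w^s(S^s)/i^2)$.

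At the start of the last such period up to $t$, some live $h$ has $Z_h<\beta_i(t)$, so $\Psi\ge\exp(-\beta_i(t)/i^2)$. That last period contributes at most $i\ln i$ to the sum. Hence
$$\sum_sw^s(S^s)\le i\ln i+\frac{\beta_i(t)+i^2\ln(|\mathcal N_{i-1}|+|\mathcal N_i|)}{1-\delta}=(1+o(1))\,\beta_i(t),$$
because $\beta_i(t)\ge3(i-1)!$ outgrows every polynomial in $i$. Combining this with (18) completes the proof. ■

**Lemma 5.** *For large $i$, on $\Omega_i$, any backup period of epoch $i$ is preceded by at least $b_{i-1}/2$ generous periods in epochs $i-1$ and $i$.*

**Proof.** Let $t$ be a period of epoch $i$ that is neither a calibration nor a verification period. Suppose that fewer than $b_{i-1}/2$ generous periods precede it in the two epochs. We show that (10) holds at $t$.

By Lemma 4(i), both epochs are calibrated. So $\hat V^t$ and $v_{i-1}$ are within $i^{-10}$ of $V(\mu)$, which gives the first condition in (10).

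Let $j\in\{i-1,i\}$. Since $\beta_j\le\ell_{j+1}$ in epoch $j$, Lemma 4(ii) bounds the number of its regular, non-generous verification periods by $O(j^3\ell_{j+1})=o(b_j)$. Its irregular periods also number $o(b_j)$. Fewer than $b_j/2$ of its periods before $t$ are generous. So neither epoch has used up its verification budget by period $t$.

For large $i$, epoch $i-1$ therefore contains a period $t'\ge t_i/2$ that is neither a calibration nor a verification period. Let $h$ be of generation $i-1$ and live at $t$. It has been live since its creation. Its progress was at least $\beta_{i-1}(t')$ at $t'$. After the reset, its progress is at least $\beta_i(t)$ at $t$. Demands never increase, so summing over the updates of $h$ before $t$ gives
$$\sum_sd_h(S^s)\ge g_h\big(\beta_{i-1}(t')+\beta_i(t)\big)\ge g_h(\ln t+2\ell_{i-1}-\ln2).$$
Here $d_h(S^s)$ is computed in period $s$, and $g_h$ is the demand at $t$.

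Each increment of $Y_h$ in (9) equals
$$d_h(S)+\big(\phi(c_S)-F_S\phi\big)+\big(F_S\phi-\hat F_S\phi\big)-(i-1)^{-8},\qquad\phi=\phi_{h,S}.$$
On $\mathcal C_i$, the second terms sum to at least $-\ell_{i-1}/i^2$. On $\mathcal A_i$, the last two terms are $O(i^{-8})$, and there are at most $2i^6\ell_{i-1}$ updates. For large $i$ we obtain $Y_h\ge\sum_sd_h(S^s)-\ell_{i-1}/i$. Since $g_h\ge1/i$ and $\ln t\le\ell_{i+1}$,
$$Y_h\ge g_h(\ln t+\ell_{i-1}-\ln2)\ge g_h\ln(t\ln^2t).\qquad■$$

**Proof of Theorem 2.** Let $T$ lie in epoch $I$, so that $I!\le\ln T$.

*Consistency.* Let the evader have slack $\epsilon$ under $F$. The irregular, calibration and verification periods up to $T$ number $O(I^7\ell_I)$. By Lemma 2(ii), the expected loss in backup periods is $O(I\ell_{I+1})$. Both quantities are $O(\ln^2T)$. By Lemma 2(i) with $\gamma=\alpha(\epsilon)$, the remaining expected loss is at most $T^{\alpha(\epsilon)+o(1)}$. This proves (2).

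*The coefficient.* Let $\rho\subseteq\mathcal M$ and $\kappa'>\kappa_\alpha(F,\mathcal M)$. Let $Q_i$ be the number of generous periods of epoch $i$ up to $T$, and put $T_i:=\min\{T,t_{i+1}-1\}$. Then
$$\mathcal R^{\pi^*,\rho}(T,F)\le\mathbb E\sum_{t\le T}\Delta_{S^t}^+-\Delta\sum_i\mathbb EQ_i.\tag{19}$$

Irregular periods lose at most $|\mathcal B||\mathcal P|2^I=o(\ln T)$. Regular exploitation periods lose $O(1)$ in expectation, by Lemma 2(i) with $\gamma=0$. Epochs before a fixed large index $i_1$ contribute a constant.

Let $i_1\le i\le I$. On $\Omega_i$, if epoch $i$ has a verification period up to $T$ and is not calibrated, then Lemma 4(i) bounds its verification loss by $b_i\le2Q_i/i$. If it is calibrated, Lemma 4(ii) applies. So the expected loss in its regular calibration and verification periods up to $T$ is at most
$$(\kappa'+o(1))\,\beta_i(T_i)+\frac2i\,\mathbb EQ_i+(i+1)b_i\,\mathbb P(\Omega_i^c).$$
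By Lemma 2(ii), Lemma 5 and Markov's inequality, the expected loss in its backup periods up to $T$ is at most
$$O(\ell_{i+1})\Big(\mathbb P(\Omega_i^c)+\frac{2\,\mathbb E[Q_{i-1}+Q_i]}{b_{i-1}}\Big).$$

By (16), the terms containing $\mathbb P(\Omega_i^c)$ have a finite sum over $i$. Also $\ell_{i+1}/b_{i-1}=O(i^{-3})$. Hence, if $i_1$ is large enough, each $\mathbb EQ_i$ has total coefficient less than $\Delta$ in these bounds, and is absorbed by the last term of (19).

Finally, $\ln T_i\le\ell_{i+1}$ for $i<I$, so the thresholds telescope:
$$\sum_{i=i_1}^I\beta_i(T_i)\le\ln T+3\sum_{i=i_1}^I\ell_{i-1}\le\ln T+6\ell_{I-1}\le\Big(1+\frac6I\Big)\ln T.$$
The regret is therefore at most $(\kappa'+o(1))\ln T$, uniformly over $\rho\subseteq\mathcal M$. Letting $\kappa'\downarrow\kappa_\alpha(F,\mathcal M)$ proves (4). ■
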